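# $k$-experts with Grouped Rewards: Regret Lower Bounds from Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-experts problem, a learner picks $k$ of $N$ experts in each of $T$ rounds. The minimax regret has order $k\sqrt{T\ln(N/k)}$ when the learner receives the sum of their rewards, and $\sqrt{kT\ln(N/k)}$ when it receives the maximum. We show that combining the two rules is polynomially harder than either. Let the adversary split the experts into groups at each round, and pay only for a limited number of chosen experts per group. For $N\ge 2k$ and $T\ge 2k\log_2(N/k)$, the minimax regret is then $k^{3/2-o(1)}\sqrt{T\ln(N/k)}$. When $\log_2(N/k)\ge k^2$, we determine it up to a polylogarithmic factor in $k$. The exponent $3/2$ persists when only the best chosen expert of each group is paid, provided $\log_2(N/k)\ge k^{C/\ln\ln k}$. In that case we also prove that the $o(1)$ cannot be removed. The lower bounds rest on a locally decodable code over a large alphabet that combines high rate with few queries.

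## 1 INTRODUCTION

The $k$-experts problem of Mukhopadhyay, Sahoo and Sinha (2022) extends prediction with expert advice to subsets. At round $t$, the learner picks a set $S_t\subseteq[N]$ of size $k$, possibly at random. It then observes a reward function $f_t$ and earns $f_t(S_t)$. For a given class of reward functions, the minimax regret is

$$\mathcal R_T=\inf_{\text{policy}}\ \sup_{f_1,\dots,f_T}\Big(\max_{|S|=k}\sum_{t=1}^T f_t(S)-\sum_{t=1}^T\mathbb E f_t(S_t)\Big).\tag{1}$$

We place no computational restriction on the policy. Regret is measured in units of

$$\Lambda=\sqrt{kT\ln(eN/k)},$$

and all lower bounds assume

$$N\ge 2k,\qquad T\ge 2k\log_2(N/k).\tag{2}$$

Given expert rewards $r_t\in[0,1]^N$, the two basic variants are the Sum-reward $\sum_{i\in S}r_{ti}$ and the Max-reward $\max_{i\in S}r_{ti}$. Their regrets have order $\sqrt k\,\Lambda$ and $\Lambda$, respectively. Both are *smooth*: adding one expert changes the reward by at most one.

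For all smooth monotone submodular rewards, Mukhopadhyay et al. (2022, Section 6) obtain an $O(\sqrt k\,\Lambda)$ guarantee, the same as for sums. Their benchmark, however, is a $k/N$ fraction of the reward of the entire pool. Against the best $k$-set, running Hedge on all $\binom Nk$ sets gives only $O(k\Lambda)$. We ask how much of this factor $\sqrt k$ can be recovered.

Almost none of it can, even for a simple hybrid of the two basic variants. In the **Grouped-reward** variant, the adversary chooses at each round a vector $r_t\in[0,1]^N$, a partition $\mathcal P_t$ of $[N]$ into at most $g$ groups, and an integer capacity $1\le\kappa_t\le\kappa$. The reward is

$$f_t(S)=\sum_{B\in\mathcal P_t}\ \max_{I\subseteq S\cap B,\ |I|\le\kappa_t}\ \sum_{i\in I}r_{ti}.$$

For example, a reader who is shown $k$ articles may read only the best few on each topic. These functions are weighted ranks of partition matroids, so they are smooth, monotone and submodular. With capacity one, a single group gives the Max-reward and singleton groups give the Sum-reward. We write $\mathcal R_T(g,\kappa)$ for the minimax regret of this variant.

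**Table 1.** Minimax regret for smooth rewards, up to constants, for large $k$ under (2). In the grouped rows, $g=k$.

| Reward | $\mathcal R_T/\Lambda$ | Extra condition for the lower bound | Reference |
|---|---|---|---|
| Max | $1$ | none | Mukhopadhyay et al. (2022); Section 5 |
| Sum | $\sqrt k$ | $T$ large | Koolen et al. (2010) |
| Grouped, any capacity | $k^{1-o(1)}$ | none | Theorem 3(d) |
| Grouped, any capacity | between $k/\ln^5k$ and $k$ | $\log_2(N/k)\ge k^2$ | Theorem 3(c) |
| Grouped, capacity one | between $ke^{-C(\ln k)^{2/3}}$ and $k/\sqrt{\ln k}$ | $\log_2(N/k)\ge k^2$ | Theorems 2, 3(a) |
| Monotone submodular | $k$ | $N\ge 2^{40}k$ | Theorem 4 |

**Related work:** Koolen et al. (2010) treat linear rewards. Work on submodular rewards mostly seeks efficient policies against a discounted benchmark, with full information (Streeter and Golovin, 2008; Harvey et al., 2020; Sahoo et al., 2022) or with bandit feedback (Nikolaou and Terzi, 2026). Multiplying the Max-reward by $k$ gives regret of order $k\Lambda$, but destroys smoothness. We know of no earlier regret lower bound above $\sqrt k\,\Lambda$ for smooth submodular rewards.

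Briët, Naor and Regev (2012) and Briët, Dvir and Gopi (2019) connected locally decodable codes to large random sums of smooth functions. Our reduction uses this principle. Our code is a subcode of the multiplicity codes of Kopparty, Saraf and Yekhanin (2014), and its decoder combines two known ideas. Kopparty (2014) observed that lines through a point yield a second multiplicity codeword, indexed by directions. Woodruff and Yekhanin (2007) used derivatives to decode from few points of a line. We have not seen the trade-off of Theorem 1 stated before.

**Our contributions:**

1. In Section 3, we construct codes of length $n$, over a large alphabet, with $O(\ln^2 n)$ queries and rate $\Omega(1/\ln n)$.
2. In Section 4, we bound the regret for capacity one and $2\le g\le k$. It is $O(\sqrt g\,\Lambda)$ if the partition is fixed, and $O(g\Lambda/\sqrt{\ln g})$ in general.
3. In Section 5, we prove the main result: changing partitions force regret $g^{1-o(1)}\Lambda$ for $g\le k$, if either the pool or the capacity is large enough. We also determine the regret for smooth monotone submodular rewards up to a constant, once $N/k$ exceeds a constant.

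### 1.1 Key Insights

The best set in hindsight carries about $k\ln(N/k)$ bits of information. Under a fixed partition, each bit affects only one group, which limits the regret to $O(\sqrt g\,\Lambda)$. To approach $g\Lambda$, a typical bit must be able to move the rewards of many disjoint groups at once.

A locally decodable code has exactly this property. We let the best set spell out a codeword, with one expert per symbol. Each round tests one message bit, and the groups are the disjoint sets of positions from which that bit can be decoded.

The code must have high rate, so that there are many bits to test. It must also have small decoding sets, because a maximum of $d$ bits has correlation only $2^{-d}$ with their parity. Since an expert can name a long symbol, we can meet both requirements with a large alphabet.

## 2 PRELIMINARIES: LOCALLY DECODABLE CODES

An **$(n,w,d,\nu)$-code** is an $\mathbb F_2$-linear map $E:\mathbb F_2^m\to(\mathbb F_2^w)^n$ with the following property. For each $i\in[m]$, there are $\nu\ge1$ disjoint *decoding sets* $e\subseteq[n]$ of size $d$, and linear maps $\ell_{i,z}:\mathbb F_2^w\to\mathbb F_2$, such that

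$$x_i=\sum_{z\in e}\ell_{i,z}\big(E(x)_z\big)\quad\text{for every message }x\text{ and each such }e.\tag{3}$$

The *rate* is $\rho=m/(nw)$. It is at most one, since $E$ is injective. Two operations preserve the rate:

- *Interleaving* $L$ independent codewords gives an $(n,Lw,d,\nu)$-code.
- *Splitting* each symbol into bits gives an $(nw,1,dw,\nu)$-code.

A polynomial $P$ has multiplicity at least $r$ at $z$ if $P(z+y)$ has no monomial of degree below $r$ in $y$. We use the following result.

**Lemma 1** (Dvir et al., 2013). *The multiplicities of a nonzero polynomial of degree $h$ at the points of $\mathbb F_q^a$ sum to at most $hq^{a-1}$.*

## 3 CODES WITH HIGH RATE AND FEW QUERIES

**Theorem 1.** *Let $q\ge2$ be a power of two, and let $a\ge2$ and $1\le\sigma\le q-1$ be integers. There is an $(n,w,d,\nu)$-code with*

$$n=q^a,\quad d=q(q-1),\quad \nu=\frac{n-q}{d},\quad w\le\big(e(\sigma+4)\big)^a\log_2q,\quad \rho\ge\frac{e^{-3a/\sigma}}{3a}.$$

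**Proof outline:** The message assigns a homogeneous form $G_z$ to each $z\in\mathbb F_q^a$. We build one polynomial whose expansion at each $z$ begins with $G_z$, and store a few further orders of that expansion. The other symbols on a line through $z$ reveal derivatives of $G_z$ at the direction of the line. A pencil of $q$ such lines then reveals derivatives of $G_z$ at the remaining direction of their plane. The full proof is in Section A.1.

**Discussion:** Taking $q$ between $a+1$ and $2a$, with $\sigma=q-1$, gives the parameters announced in the introduction. For fixed $q$, $\sigma=q-1$ and growing $a$, the rate is at least $n^{-O(1/(\sqrt d\ln d))}$. For comparison, Katz and Trevisan (2000) show that the rate is $O(n^{-1/d})$ over any alphabet when $d$ is fixed and $\nu=\Omega(n)$.

## 4 UPPER BOUNDS

Grouped rewards lie in $[0,\min(g\kappa,k)]$. Hence Hedge on all $k$-sets gives

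$$\mathcal R_T(g,\kappa)\le\min(g\kappa,k)\,\Lambda.\tag{4}$$

For capacity one, this bound can be improved.

**Theorem 2.** *Let $\kappa=1$ and $\gamma=\min(g,k)$.*

*(i) If all rounds use the same known partition, the minimax regret is at most $2\sqrt\gamma\,\Lambda$.*

*(ii) For arbitrary partitions and $\gamma\ge2$, we have $\mathcal R_T(g,1)\le 86\,\gamma\Lambda/\sqrt{\ln\gamma}$.*

**Proof outline:** We bound the regret by mutual information, following Russo and Van Roy (2016) and Bubeck et al. (2015). For (ii), the estimator of Orlitsky, Suresh and Wu (2016) approximates the reward of a set from a random subsample, which carries less information than the set. We combine sampling rates by chaining, as in Asadi et al. (2018). The policies come from the minimax theorem, and we make no efficiency claim. See Section A.2.

## 5 LOWER BOUNDS

For $X\sim\mathrm{Binomial}(d,1/2)$, define

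$$\mu(d,\kappa)=\big|\mathbb E[(-1)^X\min(X,\kappa)]\big|.$$

The following lemma, proved in Section A.3, turns any code into an adversary.

**Lemma 2.** *Assume (2). If there is an $(n,w,d,\nu)$-code of rate $\rho$ with $n\le k$ and $w\le\log_2(N/k)$, then for every integer $\kappa\ge1$,*

$$\mathcal R_T(n,\kappa)\ge\tfrac1{12}\,\nu\,\mu(d,\kappa)\sqrt\rho\;\Lambda.$$

The repetition code has $n=\nu=g$, $w=d=1$ and $\rho=1/g$. For $g\le k$, it gives the bound $\sqrt g\,\Lambda/24$ with capacity one and a single fixed partition. Thus Theorem 2(i) is tight for that partition, and $g=1$ recovers the Max-reward lower bound of Mukhopadhyay et al. (2022). The codes of Theorem 1 give our main result.

**Theorem 3** (Regret lower bound for Grouped-reward). *There are absolute constants $C$ and $g_0$ such that, under (2) and for $g_0\le g\le k$,*

$$\mathcal R_T(g,\kappa)\ge\frac{g}{\Delta}\sqrt{kT\ln\frac{eN}{k}}$$

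*in each of the following cases.*

| Case | Capacity | Pool size | Loss $\Delta$ |
|---|---|---|---|
| (a) | $\kappa\ge1$ | $\log_2(N/k)\ge g^2$ | $\exp(C(\ln g)^{2/3})$ |
| (b) | $\kappa\ge1$ | $\log_2(N/k)\ge g^{C/\ln\ln g}$ | $g^{C/\ln\ln g}$ |
| (c) | $\kappa\ge2\ln^2g$ | $\log_2(N/k)\ge g^2$ | $C\ln^5g$ |
| (d) | $\kappa\ge\exp(C\sqrt{\ln g})$ | $N\ge2k$ | $\exp(C\sqrt{\ln g})$ |

*The hard instances have binary expert rewards and are i.i.d. across rounds.*

**Discussion:** The proof is in Section A.4. At $g=k$, every case matches (4) up to a factor $k^{o(1)}$. In particular, for no $\varepsilon>0$ does a regret bound $O(k^{3/2-\varepsilon}\sqrt{T\ln N})$ hold for all $N$, even for sums of Max-rewards over disjoint groups. Theorem 2(i) shows that the difficulty comes from changing the partition. Theorem 2(ii) shows that the loss $\Delta$ must grow with $g$ when the capacity is one.

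For general submodular rewards the loss disappears.

**Theorem 4.** *Assume (2), $k\ge2$ and $N\ge2^{40}k$. For smooth monotone submodular rewards with $f_t(\emptyset)=0$, the minimax regret is $\Theta(k\Lambda)$. The same holds without submodularity.*

**Proof outline:** We add small bumps at nearly disjoint sets to a concave function of $|S|$. Submodular functions with prescribed behaviour on such families appear in Balcan and Harvey (2018) and Dobzinski and Vondrák (2012). See Section A.5.

## 6 CONCLUSION

Smoothness alone does not give the Sum-reward rate against the best $k$-set. For grouped rewards, the exponent of $k$ is $3/2$.

Two questions remain for capacity one. The first is the true loss for large pools, which lies between order $\sqrt{\ln k}$ and $\exp(O((\ln k)^{2/3}))$. The second is the exponent when $N$ is polynomial in $k$. An upper bound $O(k^{1-\varepsilon}\Lambda)$ at $N=2k$ may be hard to prove. By Lemma 2, it would force rate $O(n^{-2\varepsilon})$ for binary codes with $\nu=\Omega(n)$ and any constant $d$, whereas the bounds we know have exponent $O(1/d)$.

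## A Proofs and Derivations

### A.1 Proof of Theorem 1

Let $\mathbb F=\mathbb F_q$ and $h=\sigma a$, so that $a\le h<qa$. Below, $X$ and $\eta=(\eta_1,\dots,\eta_a)$ are indeterminates. For a multi-index $J$, the symbol $[\eta^J]$ extracts the coefficient of $\eta^J$.

**Phase-I: Encoding.** A message is a family $(G_z)_{z\in\mathbb F^a}$ of homogeneous forms of degree $h$ in $a$ variables. Put

$$P(x)=\sum_{z\in\mathbb F^a}\ \prod_{j=1}^a\big(1-(x_j-z_j)^{q-1}\big)\cdot G_z(x_1-x_1^q,\dots,x_a-x_a^q).$$

Then $\deg P\le qh+(q-1)a$. On $\mathbb F^a$, the product is the indicator of $z$. Also, $(z_j+y_j)-(z_j+y_j)^q=y_j-y_j^q$ for $z_j\in\mathbb F$. Hence, at every $z\in\mathbb F^a$,

$$P(z+y)=G_z(y)+\text{terms of degree greater than }h.\tag{5}$$

The symbol at $z$ lists the coefficients of $P(z+y)$ in degrees $h,\dots,h+3a-1$. This encoding is $\mathbb F$-linear. By (5), a zero symbol at $z$ means that $P$ has multiplicity at least $h+3a$ there.

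**Phase-II: Decoding from a line.** Fix $z$ and $v\ne0$. We claim:

> If the symbols at $z+\tau v$ vanish for all $\tau\in\mathbb F\setminus\{0\}$, then $G_z$ has multiplicity at least $2a$ at $v$.

By (5), we can write

$$P\big(z+X(v+\eta)\big)=X^h\sum_JR_J(X)\eta^J,$$

where $R_J(0)=[\eta^J]G_z(v+\eta)$ and $\deg R_J\le(q-1)(h+a)$.

The argument of $P$ differs from $z+\tau v$ by $(X-\tau)v+X\eta$. The entries of this vector lie in the ideal $(X-\tau,\eta_1,\dots,\eta_a)$. So the displayed polynomial lies in the $(h+3a)$-th power of that ideal. It follows that $(X-\tau)^{h+3a-|J|}$ divides $R_J$ for each $\tau\ne0$ and $|J|<2a$. Counted with multiplicity, this gives more than $(q-1)(h+a)$ roots. Therefore $R_J=0$, and the claim follows.

**Phase-III: Decoding from a plane.** For $z\in\mathbb F^a$, $u\ne0$ and $|J|<a$, consider the linear functional of the message

$$\lambda_{z,u,J}=[\eta^J]\,G_z(u+\eta).$$

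The planes containing the line $z+\mathbb Fu$ partition the complement of that line into $(n-q)/d$ sets of size $d=q(q-1)$. Each such set has the form

$$e=\{z+\tau(v+\theta u):\ \tau\in\mathbb F\setminus\{0\},\ \theta\in\mathbb F\},\qquad v\notin\mathbb Fu.$$

Suppose all symbols in $e$ vanish. By Phase-II, $G_z$ has multiplicity at least $2a$ at $v+\theta u$ for every $\theta$. Write

$$G_z(v+Xu+\eta)=\sum_JQ_J(X)\eta^J.$$

As before, $(X-\theta)^{2a-|J|}$ divides $Q_J$ for every $\theta\in\mathbb F$ and $|J|<a$. This gives more than $qa>h\ge\deg Q_J$ roots, so $Q_J=0$.

The part of the last display with total degree $h$ in $(X,\eta)$ is $G_z(Xu+\eta)$. Hence the coefficient of $X^{h-|J|}$ in $Q_J$ is $\lambda_{z,u,J}$, which must be zero.

Thus $\lambda_{z,u,J}$ vanishes whenever the symbols in $e$ do. By linearity, it is an $\mathbb F$-linear function of those symbols.

**Phase-IV: Coordinates and rate.** Suppose all the functionals $\lambda_{z,u,J}$ vanish. Then each $G_z$ has multiplicity at least $a$ at every nonzero point. By homogeneity, it also has multiplicity at least $h\ge a$ at the origin. Since $aq^a>hq^{a-1}$, Lemma 1 gives $G_z=0$.

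The functionals therefore span the dual of the message space. Choose a basis among them and use it as the message coordinates. Writing field elements in a basis over $\mathbb F_2$ gives property (3).

Let $D_r=\binom{r+a-1}{a-1}$ be the dimension of the space of forms of degree $r$. The number of field elements in a symbol is

$$\sum_{r=h}^{h+3a-1}D_r\le\binom{h+4a}{a}\le\big(e(\sigma+4)\big)^a.$$

For each $r$ in this sum,

$$\frac{D_r}{D_h}=\prod_{j=1}^{a-1}\frac{r+j}{h+j}\le\Big(1+\frac3\sigma\Big)^a\le e^{3a/\sigma}.$$

The message consists of $nD_h$ field elements, so $\rho\ge e^{-3a/\sigma}/(3a)$. $\square$

### A.2 Proof of Theorem 2

**1. Reduction to random binary rewards.** After each round, the learner may draw a uniform threshold $U_t\in[0,1]$ and replace $r_{ti}$ by $\mathbf 1(r_{ti}>U_t)$. This preserves the expected reward of every set. By convexity of the maximum, it does not decrease the expected benchmark. So it suffices to treat binary rewards, for which

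$$f(S)=\sum_l\mathbf 1(S\cap A_l\ne\emptyset)$$

with at most $g$ disjoint sets $A_l$.

The game is now finite. By the minimax theorem, we may assume that $f_{1:T}=(f_1,\dots,f_T)$ has a known law and that the learner maximizes its conditional expected reward. Let $S^*$ be a best set in hindsight. Given $f_{1:t-1}$, draw $f_t'$ from the conditional law of $f_t$, independently of everything else. The learner earns at least $\mathbb Ef_t'(S^*)$ at round $t$. Its regret is thus at most

$$\sum_t\mathbb E\big[f_t(S^*)-f_t'(S^*)\big].\tag{6}$$

Let $Y$ be a finite-valued function of $S^*$ and independent coins. Suppose that $\psi(f_t,Y)$ and $\psi(f_t',Y)$ have second moments at most $v^2$ for all $t$. We claim that

$$\sum_t\mathbb E\big[\psi(f_t,Y)-\psi(f_t',Y)\big]\le2v\sqrt{T\,I(Y;f_{1:T})}.\tag{7}$$

Let $P$ and $Q$ be the laws of $(f_{1:t-1},f_t,Y)$ and $(f_{1:t-1},f_t',Y)$. By Cauchy–Schwarz, the $t$-th term is at most

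$$\Big(\sum\psi^2(\sqrt P+\sqrt Q)^2\Big)^{1/2}\Big(\sum(\sqrt P-\sqrt Q)^2\Big)^{1/2}\le2v\sqrt{\mathrm{KL}(P\|Q)}.$$

Here $\mathrm{KL}(P\|Q)=I(Y;f_t\mid f_{1:t-1})$. Summing over $t$ with Cauchy–Schwarz and the chain rule proves (7).

**2. A fixed partition.** Here $f(S^*)=\sum_Bf(S^*\cap B)$. Apply (7) to each group with $Y=S^*\cap B$ and $v_B^2=\mathbb P(S^*\cap B\ne\emptyset)$. We have $\sum_Bv_B^2\le\gamma$. Subadditivity and concavity of entropy give

$$\sum_BH(S^*\cap B)\le\sum_{i=1}^NH\big(\mathbf 1(i\in S^*)\big)\le k\ln(eN/k).$$

Cauchy–Schwarz over the groups now proves (i).

**3. Estimating a reward from a subsample.** For $0<p\le1/2$, let $L$ be Poisson with mean $\lambda=(p/4)\ln\gamma$. Set

$$\alpha(x)=(1-1/p)^x\,\mathbb P(L\ge x).$$

Then $\alpha(0)=1$ and $|\alpha(x)|\le\mathbb E(1/p-1)^L\le e^{\lambda/p}=\gamma^{1/4}$. If $X\sim\mathrm{Binomial}(c,p)$ with $c\ge1$, then

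$$\mathbb E\alpha(X)=(1-p)^c\,\mathbb E\sum_{x\le L}(-1)^x\binom cx=(1-p)^c\,\mathbb E\Big[(-1)^L\binom{c-1}L\Big]=(1-p)^ce^{-\lambda}\mathsf L_{c-1}(\lambda).$$

Here $\mathsf L_j$ is the $j$-th Laguerre polynomial. It satisfies $|\mathsf L_j(\lambda)|\le e^{\lambda/2}$ for $\lambda\ge0$ (Abramowitz and Stegun, 1964, 22.14.12). Hence $|\mathbb E\alpha(X)|\le\gamma^{-p/8}$.

Let $Z$ retain each element of a $k$-set $S$ independently with probability $p$, and put

$$\varphi_p(f,Z)=\sum_l\big(1-\alpha(|Z\cap A_l|)\big).$$

The summands are independent. Only the at most $\gamma$ sets $A_l$ that meet $S$ contribute. Adding variance and squared bias, for every $f$ and $S$,

$$\mathbb E\big(\varphi_p(f,Z)-f(S)\big)^2\le\gamma^{3/2}+\gamma^{2-p/4}\le2\gamma^{2-p/4}.\tag{8}$$

With $\varphi_1(f,Z)=f(Z)$, this also holds for $p=1$.

Compare the law of $Z$ with the law that includes each of the $N$ experts independently with probability $pk/N$. For every $S$, the divergence is

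$$pk\ln\frac Nk+k(1-p)\ln(1-p)-(N-pk)\ln\Big(1-\frac{pk}N\Big)\le pk\ln\frac{eN}k.\tag{9}$$

When $S=S^*$, the right side therefore bounds $I(Z;S^*)$, and hence $I(Z;f_{1:T})$.

**4. Chaining.** Let $p_j=2^{-j}$ and $Z_0=S^*$. Obtain $Z_{j+1}$ by keeping each element of $Z_j$ with probability $1/2$. For every $J$,

$$f(S^*)=\varphi_{p_J}(f,Z_J)+\sum_{j<J}\big(\varphi_{p_j}(f,Z_j)-\varphi_{p_{j+1}}(f,Z_{j+1})\big).$$

Substitute this in (6) and apply (7) to each term. By (8), the $j$-th difference admits $v=3\gamma^{1-p_j/16}$. Its variable $Y=(Z_j,Z_{j+1})$ has the same mutual information with $f_{1:T}$ as $Z_j$, and (9) bounds this quantity. The term $\varphi_{p_J}$ admits $v=3\gamma$, so its contribution tends to zero as $J\to\infty$. The regret is thus at most

$$6\gamma\Lambda\sum_{j\ge0}\sqrt{p_j}\,\gamma^{-p_j/16}\le12\gamma\Lambda\int_0^\infty x^{-1/2}\gamma^{-x/16}\,dx=\frac{48\sqrt\pi\,\gamma\Lambda}{\sqrt{\ln\gamma}}.$$

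The inequality compares the $j$-th summand with the integral over $[p_j/2,p_j]$. This proves (ii). $\square$

### A.3 Proof of Lemma 2

We first record a moment bound. Let $\Sigma$ be a sum of $T$ i.i.d. symmetric $\{0,\pm1\}$ variables, each nonzero with probability $p$, where $Tp\ge1/2$. Then $\mathbb E\Sigma^2=Tp$ and $\mathbb E\Sigma^4\le Tp+3(Tp)^2\le5(Tp)^2$. Hölder's inequality gives

$$\mathbb E|\Sigma|\ge\sqrt{Tp/5}.\tag{10}$$

**1. The instance.** Interleave the code so that its symbol length $W$ satisfies $\frac12\log_2(N/k)\le W\le\log_2(N/k)$. It then has $M=\rho nW$ message bits.

Label $k2^W$ of the experts by pairs $(z,y)$, with *position* $z\in[k]$ and *symbol* $y\in\mathbb F_2^W$. Divide the positions into $K=\lceil k/n\rceil$ blocks of size $n$, the last possibly incomplete. At least $K/2$ blocks are complete, and we identify each of them with $[n]$.

Each round independently selects a uniform block and tosses a fair coin between two types.

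- **Anchor round.** Each position of the block is a group of capacity one. All experts at these positions get reward one.
- **Test round.** If the block is complete, draw $i\in[M]$ and $b\in\mathbb F_2$ uniformly. For each decoding set $e$ of bit $i$, draw bits $(\beta_z)_{z\in e}$ uniformly subject to $\sum_{z\in e}\beta_z=b$. The experts at positions in $e$ form a group of capacity $\kappa$, and expert $(z,y)$ gets reward $\mathbf 1(\ell_{i,z}(y)\ne\beta_z)$.

All other experts get reward zero and join arbitrary groups. At most $n$ groups are used.

For the repetition code with $\kappa=1$, the groups above are single positions of one block. The fixed partition that merges the $z$-th positions of all blocks then yields the same reward functions, as claimed in Section 5.

**2. Upper bounding the learner's reward.** Call a set a *transversal* if it has exactly one expert at each position. After averaging over $b$, the vector $(\beta_z)_{z\in e}$ is uniform for each $e$. So all transversals have the same expected reward $V$ per round.

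Let $S$ be any $k$-set, and suppose it misses $u$ positions. Choose a transversal $S'$ with $|S\setminus S'|=u$. Anchor rounds lower the expected reward of $S$, relative to $S'$, by exactly $u/(2K)$. In a test round, each expert of $S\setminus S'$ adds at most one, and only if its block is selected. Test rounds therefore raise the expected reward by at most $u/(2K)$.

Hence no $k$-set has expected reward above $V$. Since the rounds are independent, every policy earns at most $TV$ in expectation.

**3. Lower bounding the best set.** For a complete block and a bit $i$, let $\Sigma_i$ be the sum of $(-1)^b$ over the rounds that test that bit in that block. Condition on all the random choices except the bits $\beta_z$.

Suppose a transversal spells $E(x)$ on this block. By (3), its $d$ rewards in a tested group are uniform bits subject to having parity $x_i+b$. With $X\sim\mathrm{Binomial}(d,1/2)$, the group's conditional expected reward is

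$$\mathbb E\min(X,\kappa)+(-1)^{x_i+b}\,\mathbb E\big[(-1)^X\min(X,\kappa)\big].$$

The first term is already counted in $V$. Choose each $x_i$ according to the sign of $\Sigma_i$, so that the second terms, summed over all $\nu$ groups and all tests of bit $i$, equal $\nu\mu(d,\kappa)|\Sigma_i|$. Do this in every complete block, and fill an incomplete block arbitrarily.

Each block and bit is tested with probability $p=1/(2KM)$. Since $KM\le2k\log_2(N/k)\le T$, inequality (10) applies. The expected regret is at least

$$\nu\mu(d,\kappa)\,\frac{KM}2\sqrt{\frac T{10KM}}\ \ge\ \nu\mu(d,\kappa)\sqrt{\frac{\rho kT\log_2(N/k)}{80}}\ \ge\ \frac{\nu\mu(d,\kappa)\sqrt\rho\,\Lambda}{12}.$$

The last step uses $\ln(eN/k)\le1.7\log_2(N/k)$ for $N\ge2k$. Some realization of the sequence has at least this regret. $\square$

### A.4 Proof of Theorem 3

Up to sign, $2^d\mu(d,\kappa)$ is the $d$-th forward difference of $x\mapsto\min(x,\kappa)$ at zero. The second difference of this function is $-\mathbf 1(x=\kappa-1)$. Hence $\mu(d,\kappa)=2^{-d}\binom{d-2}{\kappa-1}$ for $d\ge2$. In particular, for even $d$,

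$$\mu(d,1)=2^{-d},\qquad\mu(d,d/2)\ge\frac1{6\sqrt d}.\tag{11}$$

The regret $\mathcal R_T(g,\kappa)$ is nondecreasing in both arguments. By Lemma 2, it suffices in each case to find a code of length at most $g$, with short enough symbols, and a capacity at most $\kappa$ for which $\nu\mu\sqrt\rho\ge12g/\Delta$. Throughout, $g$ is large.

In cases (a)–(c), we choose $q=(\ln g)^{\Theta(1)}$ and $a=\lfloor\ln g/\ln q\rfloor$ in Theorem 1. Then $a=O(\ln g/\ln\ln g)$, and

$$g/q<n\le g,\qquad \nu\ge\frac g{2q^3},\qquad w\le(2eq)^a\log_2q\le g^{1+o(1)}\le g^2.$$

**Case (a).** Let $q$ be the largest power of two not exceeding $(\ln g)^{1/3}$. Take $\sigma=q-1$ and capacity one. Both $d$ and $a/\sigma$ are $O((\ln g)^{2/3})$. So $\mu$ and $\rho$ are both at least $\exp(-O((\ln g)^{2/3}))$.

**Case (b).** Keep this $q$ and capacity, and take $\sigma=1$. Now $w\le(5e)^a\log_2q=g^{O(1/\ln\ln g)}$ and $\rho\ge g^{-O(1/\ln\ln g)}$. The bound on $\mu$ is unchanged.

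**Case (c).** Let $q$ be the smallest power of two that is at least $\ln g$. Take $\sigma=q-1$ and capacity $d/2\le2\ln^2g$. Since $a\le\sigma$, we have $\rho\ge e^{-3}/(3q)$. By (11), $\mu\ge1/(6q)$. Therefore $\nu\mu\sqrt\rho=\Omega(g/q^{9/2})$.

**Case (d).** Take $q=2^{\lceil\sqrt{\ln g}\rceil}$ and $\sigma=1$. Let $a$ be the largest integer with $(5eq)^a\log_2q\le g$. Then $2\le a=O(\sqrt{\ln g})$ and $nw\le g$. Each of $w$, $d$, $1/\rho$ and $g/\nu$ is at most $\exp(O(\sqrt{\ln g}))$.

Split the symbols into bits. This gives an $(nw,1,dw,\nu)$-code of the same rate, for which Lemma 2 needs only $N\ge2k$. With capacity $dw/2$, inequality (11) gives $\mu\ge\exp(-O(\sqrt{\ln g}))$. $\square$

### A.5 Proof of Theorem 4

A smooth monotone reward with $f(\emptyset)=0$ lies in $[0,k]$ on $k$-sets. So Hedge gives the upper bound $k\Lambda$. It remains to prove the lower bound for submodular rewards.

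**1. Nearly disjoint sets.** Let $Q=\lfloor N/k\rfloor\ge2^{40}$, and view words in $[Q]^k$ as $k$-sets of (position, symbol) pairs. At most $2^kQ^{19k/20}$ words agree with a given word in more than $k/20$ positions. A greedy choice therefore gives at least $Q^{k/40}$ sets with pairwise intersections at most $k/20$. Keep $2^M$ of them, with $M=\lfloor(k/40)\log_2Q\rfloor$, and label them $C_x$ for $x\in\{0,1\}^M$.

If $S$ meets $l\ge1$ of these sets in more than $k/2$ elements each, inclusion–exclusion gives

$$0<\sum_x\big(|S\cap C_x|-k/2\big)_+\le|S|-\frac{lk}2+\binom l2\frac k{20}.\tag{12}$$

The same count applied to any five of the sets shows that $l\le4$ whenever $|S|\le2k$. For $|S|=k$, the sum in (12) is then at most $k/2$.

**2. The rewards.** For $i\in[M]$ and $b\in\{0,1\}$, let $f_{i,b}=\min(k,F)$, where

$$F(S)=k-\frac{(2k-|S|)_+^2}{4k}+\sum_{x:\,x_i=b}\frac{(|S\cap C_x|-k/2)_+^2}{16k}.$$

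The function $F$ is monotone and vanishes at $\emptyset$. We check submodularity on the four sets obtained from $S$ by adding any subset of two new elements.

- If $|S|\ge2k-1$, the three larger sets all have $f_{i,b}=k$, and the inequality holds.
- Otherwise, the cardinality term has second difference $-1/(2k)$. At most four summands contribute, each by at most $1/(8k)$. So $F$ satisfies the inequality on these four sets. Since $F$ is monotone, truncation at $k$ preserves it.

Thus $f_{i,b}$ is submodular. Its singleton values are $1-1/(4k)$, so it is smooth.

**3. The regret.** At each round, draw $i$ and $b$ uniformly and independently. By (12), every $k$-set has expected reward at most $3k/4+k/128$. The set $C_x$ earns exactly

$$\frac{3k}4+\frac k{128}+\frac k{128}(-1)^{x_i+b}.$$

Choose each $x_i$ in hindsight and apply (10) with $p=1/M$, which (2) permits. The expected regret is at least

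$$\frac k{128}\sqrt{\frac{MT}5}=\Omega(k\Lambda).\qquad\square$$
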